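# Sharp Error Floors in Estimation Contracts for Outlier-Robust Geometric Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation contracts bound the error of moment relaxations of maximum consensus (MC) and truncated least squares (TLS), the standard formulations when the outlier rate $\beta$ is unknown. On a domain of radius $M$, Carlone's contracts contain a term $2M\beta/(1-\beta)$ that persists even for perfect inliers. We determine how much of this error floor is real. It can be lowered to $2M\beta^2/(1-\beta)^2$, and this value is optimal, including the constant, at every relaxation order $r\ge2$. The lower bound holds for every optimal solution of the relaxation, on instances where each inlier reveals the ground truth exactly. On these instances, projecting the estimate onto the domain can turn every rotation by nearly $180^\circ$ once $\beta>\sqrt2-1$. By contrast, a relaxation that is told the number of inliers has no floor. Finally, a floor of order $\beta^2$ occurs for MC in ordinary 3D rotation search at every order $r\ge5$.

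## 1 Introduction

Many problems in robotics and vision ask for an unknown $x^\circ$ in a non-convex domain $\mathbb X$, such as a set of rotations, given measurements $y_i\approx A_i^{\mathsf T}x^\circ$. A fraction $\alpha$ of the $n$ measurements have error at most $\bar c$. The other $\beta=1-\alpha$ are arbitrary. Write $\mathrm{res}_i(x)=\|y_i-A_i^{\mathsf T}x\|^2$. Two estimators that do not need to know $\beta$ are
$$
\text{(MC)}\quad\max\ \frac1n\sum_i\omega_i,\qquad\qquad
\text{(TLS)}\quad\max\ \frac1n\sum_i\omega_i\Big(1-\frac{\mathrm{res}_i(x)}{\bar c^2}\Big),
$$
both subject to
$$
\omega_i^2=\omega_i,\qquad \omega_i\,\mathrm{res}_i(x)\le\bar c^2,\qquad x\in\mathbb X. \tag{1}
$$
The least trimmed squares (LTS) variant knows $\beta$ and adds the constraint $\sum_i\omega_i=\alpha n$.

**The existing contracts.** Carlone [1, Propositions 12–14] analyzes the moment relaxations of these problems. Suppose $\mathbb X$ lies in a ball of radius $M$ and the inliers satisfy an anti-concentration condition with parameter $\eta$. For noiseless inliers, all three contracts read
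$$
\|\hat x-x^\circ\|\le \frac{\alpha\eta M}{2}+2M\,\frac\beta\alpha. \tag{2}
$$
The second term does not depend on the quality of the inliers, and we call it the *floor*. With perfect inliers, the exact estimators have no floor for $\beta<1/2$. One might therefore expect a better proof, or a higher relaxation order, to remove it.

**Contribution.** A better proof removes the floor for LTS. For MC and TLS, neither remedy does.

| Relaxation and rounding | Floor in [1] | True floor at every order $r\ge2$ |
|---|---|---|
| LTS | $2M\beta/\alpha$ | $0$ |
| MC or TLS, rounding of [1] | $2M\beta/\alpha$ | $2M(\beta/\alpha)^2$ |
| MC or TLS, first-moment rounding | not analyzed | $2M\beta/\alpha$ |

We also find the outlier rates at which the projected estimates can become antipodal to the truth, and we show that a floor occurs in 3D rotation search.

**Paper structure.** Section 2 reviews related work. Sections 3 and 4 fix notation and state the problem. Section 5 gives the improved contracts, and Section 6 the lower bounds. Section 7 discusses open problems and Section 8 concludes. The longer proofs are in the appendices.

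## 2 Related Work

**Outlier-robust estimation in robotics and vision.** Yang and Carlone [2, 3] relax TLS with Lasserre's hierarchy [4] and observe that low orders are tight in practice. The experiments in [2] tolerate mutually consistent outliers up to a rate of $50\%$. Peng, Fazlyab and Vidal [5] prove that a basic semidefinite relaxation of TLS rotation search can lose tightness under clustered outliers. Brynte et al. [6] give non-tight least-squares instances. MC and TLS are also hard in the worst case [7, 8]. These negative results concern tightness or objective values. They do not give an estimation error at every order when a majority of the measurements identify $x^\circ$. To our knowledge, (2) is the best published contract for the algorithms of [1], and no lower bound on its floor was known.

**Robust statistics and sum-of-squares lower bounds.** The contracts in [1] build on the anti-concentration argument of Karmalkar, Klivans and Kothari [9]. Chen, Sridharan and Steurer [10] show that the standard sum-of-squares program for mean estimation, which constrains the number of inliers, has optimal error rate for all $\beta<1/2$. Our Proposition 3 is a simple overlap argument of the same kind.

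Our main construction uses Grigoriev's knapsack functional [11] and its decomposition due to Blekherman [12, 13]. The new step is to couple two such functionals so that the relaxation can accept the outliers only by moving a prescribed amount of mass away from $x^\circ$.

## 3 Preliminaries on Moment Relaxations

**Notation.** The domain $\mathbb X$ is given by polynomial constraints that include $\|x\|^2\le M^2$. The inlier and outlier sets are $\mathcal I$ and $\mathcal O$. Norms are Euclidean, and Frobenius for matrices. We describe $\mathrm{SO}(3)$ by all the quadratic equations that hold on it.

**Relaxations.** A feasible solution of order $r\ge2$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $(\omega,x)$ of degree at most $2r$. It satisfies $\tilde{\mathbb E}[1]=1$ and, within this degree bound:

- $\tilde{\mathbb E}[hp]=0$ for every equality constraint $h=0$ and every polynomial $p$;
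- $\tilde{\mathbb E}[s^2g_1\cdots g_k]\ge0$ for every polynomial $s$ and every, possibly empty, product of inequality constraints $g_l\ge0$.

As in [1], products of constraints are included, and each residual constraint has degree three. The *score* of $\tilde{\mathbb E}$ is its value on the objective.

We repeatedly use Cauchy–Schwarz for polynomials of degree at most $r$. We also use $0\le\tilde{\mathbb E}[\omega_is^2]\le\tilde{\mathbb E}[s^2]$ for $\deg s\le r-1$.

**Rounding.** Algorithms 2–4 of [1] return the weighted mean $\hat x$ of an optimal solution. We also consider its first moment $\bar x$:
$$
\hat x=\frac{\sum_i\tilde{\mathbb E}[\omega_ix]}{\sum_i\tilde{\mathbb E}[\omega_i]},\qquad \bar x=\tilde{\mathbb E}[x].
$$

## 4 Error Floors: Problem Statement

Throughout, $0<\beta<1/2$, and $\mathrm{res}_i(x^\circ)\le\bar c^2$ for $i\in\mathcal I$. We measure the quality of the inliers by
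$$
\xi^2=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\tilde{\mathbb E}\big[\omega_i\|x-x^\circ\|^2\big].
$$

The hypothesis of [1] serves to bound $\xi$. For $\bar c<1/2$, call the inliers *$(k,\eta)$-anti-concentrated* if, for some even polynomial $p$ with $p(0)=1$, the following implications have degree-$k$ sum-of-squares proofs:
$$
\begin{aligned}
\|A_i^{\mathsf T}v\|^2\le4\bar c^2&\ \Rightarrow\ p^2(\|A_i^{\mathsf T}v\|)\ge(1-2\bar c)^2\qquad(i\in\mathcal I),\\
\|v\|^2\le4M^2&\ \Rightarrow\ \frac{\|v\|^2}{|\mathcal I|}\sum_{i\in\mathcal I}p^2(\|A_i^{\mathsf T}v\|)\le\frac{\alpha^2\eta^2(1-2\bar c)^2M^2}{4}.
\end{aligned}
$$

> **Lemma 1 (Good inliers).** Every feasible solution satisfies the following.
>
> (a) If $A_i=I$ for all inliers, then $\xi\le2\bar c$.
>
> (b) If the inliers are $(k,\eta)$-anti-concentrated and $r\ge k/2+3$, then $\xi\le\alpha\eta M/2$. For every odd $D$ and all sufficiently small $\bar c$, identity matrices satisfy this hypothesis with $k=2D$ and $\eta=4/(\alpha D(1-2\bar c))$.
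>
> (c) In 3D rotation search with $r\ge3$ and noiseless, pairwise non-parallel unit inliers, $\xi^2\le12/(\alpha n)+O(\bar c^2)$. The implied constant depends only on the inliers.

The bound in (b) comes from [1, Appendix F], where it is stated for $r\ge k/2$. Our degree count in Appendix A uses three more orders. The results of Section 5 depend only on $\xi$, so they apply at any order where that bound holds.

**Problem (Error floor).** Fix $r$ and a rational $\beta$. Take the supremum of the estimation error over all instances of radius $M$ with noiseless inliers, and over all optimal solutions with $\xi\le\varepsilon$. Find the limit of this supremum as $\varepsilon\to0$.

## 5 Improved Estimation Contracts

Set $g=0$ for MC. For TLS, set $g=\sum_{i\in\mathcal I}\mathrm{res}_i(x^\circ)/(n\bar c^2)$, which vanishes for noiseless inliers.

> **Theorem 2 (Contract for MC and TLS).** If $r\ge2$ and $g<\alpha$, every optimal solution satisfies
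> $$\|\hat x-x^\circ\|\le\frac{\xi+2M\beta(\beta+g)/\alpha}{\alpha-g},\qquad \|\bar x-x^\circ\|\le\xi+2M\,\frac{\beta+g}{\alpha}.$$
> For $g=0$, the first bound is $\xi/\alpha+2M(\beta/\alpha)^2$.

*Proof.* Let $p_i=\tilde{\mathbb E}[\omega_i]$ and $\xi_i^2=\tilde{\mathbb E}[\omega_i\|x-x^\circ\|^2]$. Let $p$ and $q$ be the averages of $p_i$ over $\mathcal I$ and $\mathcal O$. The ground truth has score $\alpha-g$, so
$$
W:=\alpha p+\beta q\ge\alpha-g,\qquad 1-p\le(\beta+g)/\alpha. \tag{3}
$$

Fix a unit vector $a$ and let $v=\langle a,x-x^\circ\rangle$. The identity
$$
4M^2-\|x-x^\circ\|^2=2(M^2-\|x\|^2)+2(M^2-\|x^\circ\|^2)+\|x+x^\circ\|^2 \tag{4}
$$
gives $\tilde{\mathbb E}[(1-\omega_i)v^2]\le4M^2(1-p_i)$. Hence, for $w=1$ or $w=\omega_j$, Cauchy–Schwarz yields
$$
\tilde{\mathbb E}[wv]=\tilde{\mathbb E}[w\cdot\omega_iv]+\tilde{\mathbb E}[w(1-\omega_i)\cdot(1-\omega_i)v]\le\xi_i+2M(1-p_i).
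$$
Averaging over $i\in\mathcal I$ gives $\tilde{\mathbb E}[wv]\le\xi+2M(1-p)$. The case $w=1$ and (3) bound $\bar x$.

For $\hat x$, use this estimate on the outliers and $\tilde{\mathbb E}[\omega_iv]\le\xi_i$ on the inliers. This gives $W\langle a,\hat x-x^\circ\rangle\le\xi+2M\beta(1-p)$. Now apply (3). ∎

The corresponding bound in [1] is $(\alpha^2\eta M/2+2M\beta)/(\alpha-g)$. With $\xi=\alpha\eta M/2$, Theorem 2 is strictly better exactly when that bound is below the trivial value $2M$.

> **Proposition 3 (No floor under a cardinality constraint).** Add to (1) the constraint $\sum_i\omega_i=n'$, where $n'\ge\alpha n$. Then every feasible solution has $\hat x=\bar x$ and
> $$\|\hat x-x^\circ\|\le\xi\sqrt{\alpha/(\alpha-\beta)}.$$

*Proof.* The constraint gives $\hat x=\bar x$ and $\sum_{\mathcal I}\omega_i=n'-\beta n+\sum_{\mathcal O}(1-\omega_j)$. Multiplying the latter by $\|x-x^\circ\|^2$ gives $\alpha\xi^2\ge(\alpha-\beta)\tilde{\mathbb E}\|x-x^\circ\|^2$. Conclude by Cauchy–Schwarz. ∎

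This covers LTS. It also gives a remedy when $\beta$ is unknown: use the largest integer $n'$ for which the constrained relaxation is feasible.

## 6 Lower Bounds on Estimation Contracts

### 6.1 The Exact Floor for (MC) and (TLS)

Consider $N$ planar rotations. Thus $\mathbb X=\{(u_k,v_k)_{k=0}^{N-1}:u_k^2+v_k^2=1\}$ and $M=\sqrt N$. Let every component of $x^\circ$ be $(1,0)$, and let every inlier be $(y_i,A_i)=(x^\circ,I)$.

> **Theorem 4 (Lower bound at every order).** Fix $r\ge2$, $N\ge2r+1$, $\varepsilon>0$, and $n$ with $\beta n$ an integer. Let $x'\in\mathbb X$ agree with $-x^\circ$ in its first $2r+1$ components. For every sufficiently small $\bar c>0$ there is a measurement $(y,A)$ such that the following hold when all outliers equal $(y,A)$.
>
> (i) No point of $\mathbb X$ fits an outlier. Hence exact TLS returns $x^\circ$, and exact MC has error at most $\bar c$.
>
> (ii) Every optimal solution of the order-$r$ relaxation of MC or TLS satisfies
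> $$\Big\|\hat x-x^\circ-\frac{\beta^2}{\alpha^2}(x'-x^\circ)\Big\|\le\varepsilon,\qquad\Big\|\bar x-x^\circ-\frac\beta\alpha(x'-x^\circ)\Big\|\le\varepsilon.$$
>
> For TLS, (ii) also holds if the residual constraints are removed from (1).

The proof is in Appendix B. The outlier encodes two infeasible knapsack equations, one near $x^\circ$ and one near $x'$. Conditioning on the acceptance of an outlier costs one order. At the remaining order, the equation near $x^\circ$ can just be refuted. The refutation fails once a fraction $\tau$ of the mass lies near $x'$, and we can set $\tau$ freely.

The relaxation can therefore gain $\beta$ from the outliers while losing $\alpha\tau$ on the inliers. It does so whenever $\tau<\beta/\alpha$. The outliers then receive weight close to $1$, and the inliers receive average weight close to $1-\tau$.

Taking $x'=-x^\circ$ and using Lemma 1(a) and Theorem 2 solves the problem of Section 4.

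> **Corollary 5 (Exact floor).** For both MC and TLS, and for every $r\ge2$, the floor of $\hat x$ is $2M(\beta/\alpha)^2$ and the floor of $\bar x$ is $2M\beta/\alpha$.

By Lemma 1(b), these instances satisfy the hypothesis of [1] with $\eta=O(1/r)$. The floor therefore cannot be absorbed into any term that vanishes with $\eta$.

> **Corollary 6 (Effect of projection).** Suppose the inliers are noiseless and $\xi\to0$. Replace $\hat x$ by a nearest point of $\mathbb X$.
>
> (a) If $\beta<\sqrt2-1$, the error stays bounded away from $2M$. If $\beta>\sqrt2-1$, at every order the result can be arbitrarily close to $-x^\circ$. For $\bar x$, the corresponding threshold is $1/3$.
>
> (b) For every $\beta$ and every order, one rotation can be wrong by an angle arbitrarily close to $\arctan\big(\beta^2/(\alpha^2-\beta^2)\big)$.

*Proof.* Projection at most doubles the error, so the positive claims follow from Theorem 2. For $x'=-x^\circ$, Theorem 4 gives $\hat x\approx(1-2\beta^2/\alpha^2)x^\circ$ and $\bar x\approx(1-2\beta/\alpha)x^\circ$. These coefficients change sign at the stated thresholds, and projection normalizes each component. For (b), take $N=2r+2$ and let the last component of $x'$ be $(0,1)$. ∎

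### 6.2 A Floor for (MC) in Rotation Search

Theorem 4 uses a dimension that grows with $r$ and a general outlier matrix. Neither is needed for a floor to exist. In rotation search, $\mathbb X=\mathrm{SO}(3)$ and $\mathrm{res}_i(R)=\|b_i-Ra_i\|^2$ for point pairs $a_i,b_i\in\mathbb R^3$.

> **Theorem 7 (Lower bound in rotation search).** For every $r\ge5$ there is $c_r>0$ with the following property. Let $\beta n$ be a multiple of $4r-12$. Take any $\alpha n$ noiseless unit inliers and any $\bar c>0$. There are $\beta n$ mutually consistent outlier pairs for which every optimal solution of the order-$r$ relaxation of MC satisfies
> $$\|\hat R-R^\circ\|\ge c_r\beta^2.$$

The proof is in Appendix C. For pairwise non-parallel inliers, Lemma 1(c) and Theorem 2 bound the same error by $2\sqrt3(\beta/\alpha)^2+O(n^{-1/2})$ as $\bar c\to0$. The exponent of $\beta$ is thus sharp in rotation search as well.

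## 7 Extensions and Open Problems

**Sparse relaxations.** For $r=2$, Appendix B.4 uses only squares of polynomials spanned by $1,x,\omega_i,\omega_ix$. Theorem 4 therefore also applies to the sparse TLS relaxation built on this basis, as in [3].

**Scope of the lower bounds.** The instances depend on $r$, as convergence of the hierarchy requires. The outlier matrix in Theorem 4 has large norm, and the outlier vectors in Theorem 7 are not unit vectors. The bounds concern the stated roundings and do not exclude a better post-processing step.

**Open problems.** We have not determined how $c_r$ depends on $r$. We also do not know whether rotation search has a floor for TLS, at order two, or with unit outliers. Finally, we do not claim that Theorem 2 is sharp for $g>0$.

## 8 Conclusions

The floor in the contracts for MC and TLS can be lowered from $2M\beta/\alpha$ to $2M(\beta/\alpha)^2$, and no fixed relaxation order lowers it further. Imposing the number of accepted measurements as a constraint removes it.

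## Appendix A. Proof of Lemma 1: Good Inliers

Let $v=x-x^\circ$. For an inlier $i$, the polynomial $2\,\mathrm{res}_i(x)+2\,\mathrm{res}_i(x^\circ)-\|A_i^{\mathsf T}v\|^2$ is a sum of squares of affine functions. Multiplying it by $\omega_i$ proves (a).

**Part (b).** The residual constraint with multiplier $(\omega_is)^2$ now gives
$$\tilde{\mathbb E}[\omega_is^2(4\bar c^2-\|A_i^{\mathsf T}v\|^2)]\ge0\qquad(\deg s\le r-3).$$
Multiply the first anti-concentration proof by $\omega_i\|v\|^2$ to obtain
$$(1-2\bar c)^2\,\tilde{\mathbb E}[\omega_i\|v\|^2]\le\tilde{\mathbb E}[\|v\|^2p^2(\|A_i^{\mathsf T}v\|)].$$
Average over the inliers, then apply the second proof together with (4).

For identity matrices, let $a=\|v\|/(2M)$ and $p=\pm T_D(a)/(Da)$. Here $T_D$ is the Chebyshev polynomial, and the sign makes $p(0)=1$. The identity $1-T_D^2=(1-a^2)U_{D-1}^2$ proves the second implication. The first holds for small $\bar c$ because $p=1-O(\|v\|^2)$. It has a proof of degree at most $2D$ by the Markov–Lukács theorem in the variable $\|v\|^2$.

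**Part (c).** Take $R^\circ=I$ and $f=\|R-I\|^2$. Let $z$ be the vector part of a unit quaternion for $R$. Then $f=8\|z\|^2$ and $\mathrm{res}_i=4\|z\times a_i\|^2$.

For distinct inliers $i,k$ and large $C$, the form $C(\mathrm{res}_i+\mathrm{res}_k)-f$ is positive semidefinite. Multiplying it by the squared quaternion norm expresses it as a sum of squares of affine functions of $R$. Hence $\tilde{\mathbb E}[\omega_i\omega_kf]\le2C\bar c^2$. Now expand $\tilde{\mathbb E}[f(1-\sum_{\mathcal I}\omega_i)^2]\ge0$ and use $\tilde{\mathbb E}[f]\le12$. ∎

## Appendix B. Proof of Theorem 4: Lower Bound at Every Order

Put $m=2r$ and $\ell=r-1$, and fix $\tau\in(0,\beta/\alpha)$.

### B.1 Two coupled knapsack functionals

For a function $f$ on $\{0,1\}^m$, interpolate its averages over the slices $|z|=0,\dots,m$ by a polynomial of degree at most $m$. Let $G_\kappa(f)$ be the value of this polynomial at $\kappa\in\mathbb R$. This is Grigoriev's functional. The interpolant has degree at most $\deg f$, so
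$$
G_\kappa\big((|z|-\kappa)f\big)=0\qquad(\deg f\le m-1). \tag{B1}
$$
Define $\pi_j(\kappa)=\prod_{i=0}^{j-1}(\kappa-i)(m-\kappa-i)$.

**Fact (Blekherman's decomposition; see [12, Appendix B] and [13]).** Let $H_j$ be the space of homogeneous multilinear polynomials of degree $j$ annihilated by $\sum_i\partial/\partial z_i$. Every $f$ of degree at most $m/2$ has a unique expansion $f=\sum_jf_j(|z|)$ on the cube, where $f_j$ is an $H_j$-valued polynomial of degree at most $\deg f-j$. For suitable Euclidean norms on the $H_j$, independent of $\kappa$,
$$
G_\kappa(f^2)=\sum_j\pi_j(\kappa)\,\|f_j(\kappa)\|^2. \tag{B2}
$$
For $\kappa=0,\dots,m$, this is the orthogonality of harmonic polynomials on a slice. It extends to real $\kappa$ because both sides have degree at most $m$.

At $\kappa=\ell-1$, the values $\pi_0,\dots,\pi_{\ell-1}$ are positive, while $\pi_\ell$ has a simple zero with positive derivative. For small $\delta>0$ we can therefore choose non-integers $\kappa_1<\ell-1<\kappa_0$ such that
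$$
\pi_\ell(\kappa_1)=-\tau\delta,\qquad\pi_\ell(\kappa_0)=(1-\tau)\delta,\qquad \pi_j(\kappa_0),\pi_j(\kappa_1)>0\quad(j<\ell).
$$
Write $\kappa_e=e\kappa_1+(1-e)\kappa_0$. For $t\in(\tau,1)$, define a functional on functions of $(e,z)\in\{0,1\}^{1+m}$ by
$$
K_t(f)=(1-t)\,G_{\kappa_1}(f(1,\cdot))+t\,G_{\kappa_0}(f(0,\cdot)).
$$

**Lemma B.** There is a constant $C_t$ such that $K_t((Q+E)^2)\ge-C_t\|E\|_\infty^2$ whenever $\deg Q\le\ell$ and $\deg E\le r$.

*Proof.* Let $a_j$ and $b_j$ be the $H_j$-components of $Q(1,\cdot)$ at $\kappa_1$ and of $Q(0,\cdot)$ at $\kappa_0$. They vanish for $j>\ell$. Also $a_\ell=b_\ell$, because $Q(1,\cdot)-Q(0,\cdot)$ has degree less than $\ell$. By (B2),
$$
K_t(Q^2)=\sum_{j<\ell}\big[(1-t)\pi_j(\kappa_1)\|a_j\|^2+t\,\pi_j(\kappa_0)\|b_j\|^2\big]+\delta(t-\tau)\|a_\ell\|^2 .
$$
All coefficients are positive. By (B2) again, $K_t(QE)$ depends on $Q$ only through these components. Completing the square proves the lemma. ∎

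### B.2 The instance

Given $\bar c$, set $t=\tau+\bar c$. We will choose $\rho\in(0,\bar c^2)$ small, and then $\Lambda$ large. Constants in $O(\cdot)$ do not depend on $\bar c,\rho,\Lambda$.

Define the affine functions $e=(1+u_0)/2$ and $z_k=(1+v_k/\sin\rho)/2$ for $1\le k\le m$. Let $F(x)$ be the affine map with entries
$$
v_0,\qquad u_k-u_0\cos\rho\ \ (1\le k\le m),\qquad \sum_{k=1}^m z_k-\kappa_e,\qquad x_k-e\,x_k^\circ-(1-e)x_k'\ \ (k>m).
$$
Define the outlier by $y-A^{\mathsf T}x=\Lambda F(x)$.

Modulo the circle equations,
$$
e^2-e=-\frac{v_0^2}{4},\qquad 4\sin^2\!\rho\,(z_k^2-z_k)=v_0^2\cos^2\!\rho-(u_k-u_0\cos\rho)(u_k+u_0\cos\rho). \tag{B3}
$$
A zero of $F$ on $\mathbb X$ would thus give Boolean $(e,z)$ with $|z|=\kappa_e$, which is not an integer. By compactness, (i) holds for large $\Lambda$.

### B.3 A feasible solution with a high score

Define an affine map $\Phi_\rho$ from $(e,z)$ to $(\omega,x)$ as follows. Set $\omega_i=e$ on inliers and $\omega_j=1$ on outliers, and set
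$$
x_0=(2e-1,0),\qquad x_k=\big((2e-1)\cos\rho,\ (2z_k-1)\sin\rho\big)\quad(1\le k\le m).
$$
For $k>m$, set $x_k=e\,x_k^\circ+(1-e)x_k'$. This map sends the Boolean cube into $\{0,1\}^n\times\mathbb X$.

Let $\mu$ be the following distribution on feasible points. All outlier variables are $0$, and all inlier variables equal one fair coin. Independently, $x$ is uniform on $\{x\in\mathbb X:\|x-x^\circ\|<\bar c\}$. Set
$$
\tilde{\mathbb E}_*[P]=(1-\bar c)\,K_t(P\circ\Phi_\rho)+\bar c\,\mathbb E_\mu[P].
$$
This functional satisfies all the equality constraints.

**Squares.** Let $\deg P\le r$, and obtain $P'$ from $P$ by setting the outlier variables to zero. Write $P\circ\Phi_\rho=Q+E$, where
$$
Q=(P-P')\circ\Phi_\rho+P'\circ\Phi_0,\qquad E=P'\circ\Phi_\rho-P'\circ\Phi_0 .
$$
Each monomial of $P-P'$ contains an outlier variable, which $\Phi_\rho$ sets to $1$. Moreover, $P'\circ\Phi_0$ depends only on $e$. So $Q$ has degree at most $\ell$ on the cube.

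After identifying the inlier variables, $P'$ is a function on $\{0,1\}\times\mathbb X$ in a fixed finite-dimensional space. On that space $(\mathbb E_\mu[P'^2])^{1/2}$ is a norm, since a polynomial vanishing on an open subset of the torus vanishes on all of it. Equivalence of norms gives $\|E\|_\infty^2\le C'\rho^2\,\mathbb E_\mu[P^2]$, with $C'$ independent of $\rho$ and $\Lambda$. By Lemma B,
$$
\tilde{\mathbb E}_*[P^2]\ge(\bar c-C_tC'\rho^2)\,\mathbb E_\mu[P^2]\ge0
$$
for sufficiently small $\rho$.

**Products of inequalities.** Products containing the ball constraint vanish on $\mathbb X$. Any other nonempty product has degree at least three, so its multiplier $P^2$ has $\deg P\le\ell-1$. The contribution of $\mu$ is nonnegative.

For fixed $e$, each inlier constraint becomes the constant $\bar c^2-2me(1-\cos\rho)$, which is positive. Each outlier constraint becomes $\bar c^2-\Lambda^2(|z|-\kappa_e)^2$, and (B1) lets us replace it by $\bar c^2$. What remains is a positive combination of terms $G_{\kappa_e}(f^2)$ with $\deg f<\ell$. These are nonnegative by (B2).

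**Score.** Under $K_t$, each outlier has weight $1$ and residual $0$. Each inlier has weight $1-t$ and weighted squared residual at most $m\rho^2\le m\bar c^4$. Thus $\tilde{\mathbb E}_*$ is feasible for every $\Lambda$, and its MC and TLS scores are at least
$$
\alpha(1-\tau)+\beta-O(\bar c). \tag{B4}
$$

### B.4 Every optimal solution is biased

Let $\tilde{\mathbb E}$ be optimal. For every $i$,
$$
\tilde{\mathbb E}[\omega_i\,\mathrm{res}_i]\le n\bar c^2. \tag{B5}
$$
This follows from the residual constraint or, for TLS without that constraint, from the nonnegativity of the optimal score.

Fix an outlier $j$ and an entry $F_a$ of $F$. The circle equations give $\tilde{\mathbb E}[f^2w^2]\le\tilde{\mathbb E}[f^2]$ for every coordinate $w$ of $x$ and $\deg f\le r-1$. Any monomial in $x$ of degree at most $2r-3$ factors as $ss'$ with $\deg s\le r-2$ and $\deg s'\le r-1$. Therefore
$$
|\tilde{\mathbb E}[\omega_jF_ass']|\le\tilde{\mathbb E}[\omega_jF_a^2s^2]^{1/2}\,\tilde{\mathbb E}[s'^2]^{1/2}\le\sqrt n\,\bar c/\Lambda. \tag{B6}
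$$

**Accepting an outlier moves mass.** On the cube, counting ordered choices of $\ell$ ones and $\ell$ zeros gives
$$
\pi_\ell(|z|)=\Sigma(z):=2^{-\ell}\sum\prod_{i=1}^{\ell}(z_{a_i}-z_{b_i})^2,
$$
where the sum is over all tuples of $2\ell$ distinct indices. For Boolean $e$, we also have $\pi_\ell(\kappa_e)=\delta(1-e-\tau)$. Together with (B3), these identities give, modulo the circle equations,
$$
\delta(1-e-\tau)=\Sigma+\sum_aF_aP_a,\qquad\deg P_a\le2\ell-1=2r-3.
$$
The polynomials $P_a$ do not depend on $\Lambda$.

Multiply by $\omega_j$. We have $\tilde{\mathbb E}[\omega_j\Sigma]\ge0$ because $\ell+1=r$. Put $q_j=\tilde{\mathbb E}[\omega_j]$ and $f_j=\tilde{\mathbb E}[\omega_j(1-e)]$. For large $\Lambda$, (B6) gives
$$
f_j\ge\tau q_j-\bar c. \tag{B7}
$$

**Moving mass loses inliers.** On $\mathbb X$, we have $1-e=\|x_0-x_0^\circ\|^2/4$ and $e=\|x_0+x_0^\circ\|^2/4$. For any inlier $i$, (B5) therefore gives
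$$
f_j\le\tilde{\mathbb E}[1-e]\le\tilde{\mathbb E}[1-\omega_i]+\tilde{\mathbb E}[\omega_i(1-e)]\le1-\tilde{\mathbb E}[\omega_i]+n\bar c^2/4. \tag{B8}
$$

**The weights.** Let $p$ be the average inlier weight, and let $q$ and $f$ be the averages of $q_j$ and $f_j$. Both scores are at most $\alpha p+\beta q$. From (B4), (B7) and (B8),
$$
\tau q-O(\bar c)\le f\le1-p+O(\bar c),\qquad\alpha p+\beta q\ge\alpha(1-\tau)+\beta-O(\bar c).
$$
Eliminating $p$ gives $(\beta-\alpha\tau)(1-q)\le O(\bar c)$. Since $\tau<\beta/\alpha$ and $q\le1$, we conclude that
$$
q=1-O(\bar c),\qquad p=1-\tau+O(\bar c),\qquad f=\tau+O(\bar c).
$$

**The estimates.** For inliers, (B5) gives $\tilde{\mathbb E}[\omega_i(x-x^\circ)]=O(\bar c)$.

For outliers and $1\le k\le m$, (B3) and (B6) give $\tilde{\mathbb E}[\omega_jv_k^2]\le\sin^2\rho+O(1/\Lambda)$. Hence $\tilde{\mathbb E}[\omega_jv_k]=O(\bar c)$ for large $\Lambda$. Applying (B6) to the other entries of $F$ gives
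$$
\tilde{\mathbb E}[\omega_j(x-x^\circ)]=f_j\,(x'-x^\circ)+O(\bar c).
$$
Finally, $\|\tilde{\mathbb E}[(1-\omega_j)(x-x^\circ)]\|\le2M(1-q_j)$, by (4) and Cauchy–Schwarz. Averaging yields
$$
\hat x-x^\circ=\frac{\beta\tau}{\alpha(1-\tau)+\beta}\,(x'-x^\circ)+O(\bar c),\qquad\bar x-x^\circ=\tau\,(x'-x^\circ)+O(\bar c).
$$
As $\tau\uparrow\beta/\alpha$, the two coefficients tend to $\beta^2/\alpha^2$ and $\beta/\alpha$. Choosing $\tau$ close to $\beta/\alpha$, and then $\bar c$ small, proves (ii). ∎

## Appendix C. Proof of Theorem 7: Lower Bound in Rotation Search

Assume without loss of generality that $R^\circ=I$. Polynomials of degree at most $k$ on $\mathrm{SO}(3)$ correspond to forms of degree $2k$ in a unit quaternion. We use two standard consequences.

First, the ideal of the Veronese variety is generated by quadrics. So $\tilde{\mathbb E}$ respects every identity of degree at most $2r$ that holds on $\{0,1\}^n\times\mathrm{SO}(3)$.

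Second, let $0<\rho<\pi/2$ and $\mathbb T=\{R:R_{33}=\cos\rho\}$. A polynomial of degree $k$ vanishing on $\mathbb T$ equals $(R_{33}-\cos\rho)P$ on $\mathrm{SO}(3)$, with $\deg P\le k-1$. This holds because $R_{33}-\cos\rho$ is a nondegenerate indefinite quadratic form in the quaternion.

We parametrize $\mathbb T$ by $Z(\varphi)Y(\rho)Z(\psi)$, where $Z$ and $Y$ are rotations about the third and second axes.

### C.1 The instance

Let $D=r-4$ and $m=4D+2$. We will choose $\delta>0$ small depending only on $r$, then $\lambda\ge2$, and finally $\rho$ small. Set
$$
\varphi_k=2\pi k/m,\qquad u_k=(\cos\varphi_k,\sin\varphi_k,0),\qquad h=\cos(\pi/m)-\delta,\qquad\gamma_k(\varphi)=h-\cos(\varphi-\varphi_k).
$$
Call the $m$ odd multiples of $\pi/m$ on the circle *vertices*. The function $\gamma_k$ equals $-\delta$ at two vertices. At the others it is at least a constant $\gamma_*>0$ depending only on $r$.

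The outliers are split equally among $m+2=4r-12$ types, which impose the inequalities
$$
\pm(R_{33}-\cos\rho)\ge0,\qquad g_k(R):=(h+\lambda)\sin\rho-u_k^{\mathsf T}R\,(e_3+\lambda\sin\rho\;u_k)\ge0\quad(1\le k\le m).
$$
We call the last $m$ types *edges*.

Each inequality has the form $g=h_0+b^{\mathsf T}Ra\ge0$ with $\|a\|^2+\|b\|^2+2h_0>0$. It is realized by the pair $(\sigma a,\sigma b)$ with $\sigma^2=\bar c^2/(\|a\|^2+\|b\|^2+2h_0)$, since then $\bar c^2-\mathrm{res}=2\sigma^2g$ on $\mathrm{SO}(3)$. For edges, $2\sigma^2\to\bar c^2$ as $\rho\to0$.

For a vertex $\chi$, let $R_\chi=Z(\chi)Y(\rho)Z(-\chi)$ and $R'_\chi=R_\chi Z(\pi)$. As $\rho\to0$,
$$
R_\chi\to I,\qquad \frac{g_k(R_\chi)}{\sin\rho}\to\gamma_k(\chi),\qquad\frac{g_k(R'_\chi)}{\sin\rho}\to\gamma_k(\chi)+2\lambda. \tag{C1}
$$
In particular, $R'_\chi$ fits all the outliers.

### C.2 A feasible solution with score at least $1-2/\lambda$

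Use a single variable $w_0$ for all inliers, a single variable $w_*$ for the types $\pm$, and a single variable $w_k$ for edge type $k$.

The distribution $\mu_1$ accepts all outliers and picks a uniform vertex $\chi$. It sets $(w_0,R)=(1,R_\chi)$ with probability $1-1/\lambda$, and $(w_0,R)=(0,R'_\chi)$ otherwise.

For each $k$, fix a nonempty open set $U_k\subset\mathrm{SO}(3)$, independent of $\rho$, whose closure lies in $\{\|R-I\|<\bar c,\ u_k^{\mathsf T}Re_3<0\}$. Let $\mu_2$ be the uniform mixture of the following distributions.

- (a) For each $k$ and each value of $(w_0,w_k)$: the other variables are $0$, and $R$ is uniform on $U_k$.
- (b) For each atom of $\mu_1$: that atom with all edge variables reset to $0$.

For small $\rho$, the support of $\mu_2$ is feasible. On it, all inlier and edge constraints have slack bounded below independently of $\rho$.

Expectation under $(1-1/\lambda)\mu_1+\mu_2/\lambda$ has score at least $1-2/\lambda$. To show that it is feasible, consider a product $\Pi$ of residual constraints, $\nu$ of which are edges, and a multiplier $s^2$. If $\nu=0$, or if $\Pi$ contains a type $\pm$, then $\Pi\ge0$ on both supports. Assume otherwise. Then $\deg s\le r-3\nu/2$.

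Make $s$ multilinear in $w$ and write $s=s_1+s_2$. Here $s_2$ collects the monomials containing at most one of $w_*,w_1,\dots,w_m$.

**The part $s_2$.** On the support of $\mu_2$, we have $s=s_2$. By equivalence of norms, the components (a) control the coefficients of $1,w_0,w_k,w_0w_k$ uniformly on $\mathrm{SO}(3)$. The components (b) then control the terms containing $w_*$ at the atoms of $\mu_1$. Thus
$$
\max_{\text{atoms of }\mu_1}s_2^2\le C\,\mathbb E_{\mu_2}[s^2], \tag{C2}
$$
with $C$ independent of $\rho$.

**The part $s_1$.** On the atoms of $\mu_1$, we have $s_1=f(R)+w_0f'(R)$ with $\deg f\le\deg s-2$ and $\deg f'\le\deg s-3$. Put $A(\chi)=(f+f')(R_\chi)$ and $B(\chi)=f(R'_\chi)$.

On $\mathbb T$, a polynomial of degree $d$ is a combination of $e^{i(a\varphi+b\psi)}$ with $|a|,|b|\le d$. So $A$ and $B$ are trigonometric polynomials of degree at most $2\deg s-4$.

Call a vertex *bad* if some edge of $\Pi$ has $\gamma_k<0$ there, and *good* otherwise. There are at most $2\nu$ bad vertices. We claim that if $B$ vanishes at all vertices and $A$ vanishes at the good ones, then $A=0$.

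- If $\nu=1$, both degrees are at most $2D$. The coefficients of $e^{2iD\chi}$ in $A$ and $B$ agree up to sign, since both come only from the frequency $(D,-D)$ of $f$. As $B$ has $4D+2$ zeros, $B=0$. Then $A$ has degree at most $2D-1$ and has $4D$ zeros, so $A=0$.
- If $\nu\ge2$, a nonzero $A$ has at most $4D+8-6\nu$ zeros. There are at least $4D+2-2\nu$ good vertices, which is more.

These conditions on $(A,B)$ define finitely many spaces that depend only on $r$. Hence
$$
\sum_{\text{bad}}A^2\le C_r\Big(\sum_{\text{good}}A^2+\sum_{\text{all}}B^2\Big).
$$

Now weight each atom by its probability times $\Pi/\sin^\nu\rho$. By (C1), up to a common positive factor, the limiting weights are:

- at least $\gamma_*^\nu/2$ at $R_\chi$ for good $\chi$;
- at least $\lambda^{\nu-1}\ge1$ at each $R'_\chi$;
- at most $2^{\nu-1}\delta$ in absolute value at $R_\chi$ for bad $\chi$.

For $\delta$ small depending only on $r$, and then $\rho$ small, we get $\mathbb E_{\mu_1}[\Pi s_1^2]\ge c\rho^\nu\sum_{\text{atoms}}s_1^2$.

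Completing the square and using (C2) gives $\mathbb E_{\mu_1}[\Pi s^2]\ge-C'\rho^\nu\,\mathbb E_{\mu_2}[s^2]$. On the other hand, $\mathbb E_{\mu_2}[\Pi s^2]\ge c'\,\mathbb E_{\mu_2}[s^2]$. The constants $c,c',C'>0$ do not depend on $\rho$, so the mixture is feasible for small $\rho$.

### C.3 Accepting the outliers forces a displacement

Let $\tilde{\mathbb E}$ be any feasible solution. Take one outlier of each type, with variables $\omega_+,\omega_-,\omega_1,\dots,\omega_m$. Let $\Delta$ be the sum of $\tilde{\mathbb E}[1-\omega]$ over this group, and let $T=\tilde{\mathbb E}[\omega_+\|R-I\|^2]$. From now on, $C$ denotes constants depending only on $r$. We prove
$$
1\le C\big(\sqrt\Delta+\sqrt T+\lambda T\big). \tag{C3}
$$

**A trigonometric identity.** Let $q(\varphi)=\cos(m\varphi/2)/(\cos\varphi-\cos(\pi/m))$. This is a trigonometric polynomial of degree $2D$ that vanishes at every vertex except $\pm\pi/m$.

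Each term of $\sum_k\gamma_k(\varphi)q(\varphi-\varphi_k)^2$ is a shift of one trigonometric polynomial of degree less than $m$. The sum is therefore constant. At a vertex it equals $-2\delta q(\pi/m)^2<0$. Rescale $q$ so that the sum is $-1$.

Define
$$
\zeta_1=\frac{R_{13}+iR_{23}}{\sin\rho},\qquad\zeta_2=\frac{R_{22}-R_{11}-i(R_{12}+R_{21})}{1-\cos\rho},\qquad\Gamma_k=h-\operatorname{Re}(e^{-i\varphi_k}\zeta_1).
$$
On $\mathbb T$, we have $\zeta_1=e^{i\varphi}$ and $\zeta_2=e^{i(\varphi-\psi)}$. In $q(\varphi-\varphi_k)$, replace $e^{ij\varphi}$ for $j\ge0$ by $\zeta_2^{\lfloor j/2\rfloor}\zeta_1^{j\bmod2}$, and $e^{-ij\varphi}$ by its conjugate. This gives a real polynomial $Q_k(R)$ of degree at most $D$.

Put $H=\sum_k\Gamma_kQ_k^2$. On $\mathbb T$, the Fourier coefficients of $H$ depend only on $r$, and $H=-1$ when $\varphi+\psi=0$.

**Bounds uniform in $\rho$.** Let $y=(1-R_{33})/(1-\cos\rho)$. On $\mathrm{SO}(3)$,
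$$
y=\frac{1+\cos\rho}{2}\,|\zeta_1|^2+\frac{(1-R_{33})^2}{2-2\cos\rho},\qquad|\zeta_2|^2=y^2.
$$
The constraint of type $+$, with multiplier $(\omega_+s)^2$, gives $\tilde{\mathbb E}[\omega_+ys^2]\le\tilde{\mathbb E}[\omega_+s^2]$ for $\deg s\le D+1$. Since $y$ is a sum of squares of affine functions, it follows that
$$\tilde{\mathbb E}[\omega_+|\zeta_j|^2s^2]\le2\,\tilde{\mathbb E}[\omega_+s^2]\qquad(j=1,2,\ \deg s\le D).$$
Expand $Q_k$ in the real and imaginary parts of $\zeta_1,\zeta_2$, and remove one factor at a time. For every $f$ affine in $(\omega,R)$, we obtain
$$
\tilde{\mathbb E}[\omega_+f^2Q_k^2]\le C\,\tilde{\mathbb E}[\omega_+f^2],\qquad\text{and in particular}\qquad\tilde{\mathbb E}[\omega_+\Gamma_k^2Q_k^2]\le C. \tag{C4}
$$

**The edge constraints.** On $\mathrm{SO}(3)$, we have $g_k/\sin\rho=\Gamma_k+\lambda\|(R-I)u_k\|^2/2$. The polynomial $\omega_k\omega_+Q_k$ has degree at most $r-2$, so its square is an admissible multiplier. With (C4), this gives
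$$
0\le\tilde{\mathbb E}[\omega_k\omega_+\Gamma_kQ_k^2]+C\lambda T.
$$
Replacing $\omega_k$ by $\omega_-$ changes the first term by at most $C\sqrt\Delta$. This follows from Cauchy–Schwarz and (C4) with $f=\omega_k-\omega_-$. Writing $\Omega=\omega_+\omega_-$ and summing over $k$,
$$
0\le\tilde{\mathbb E}[\Omega H]+C\sqrt\Delta+C\lambda T. \tag{C5}
$$

**Restriction to $\mathbb T$.** The two constraints $\pm$ give $\tilde{\mathbb E}[\Omega(1-y)s^2]=0$ for $\deg s\le D$. By polarization, $\tilde{\mathbb E}[(\Omega(1-y)s)^2]=0$ for $\deg s\le D-1$. By Cauchy–Schwarz, $\tilde{\mathbb E}[\Omega(1-y)P]=0$ for $\deg P\le2D+3$.

Hence, for $\deg f\le2D+4$, the value $\tilde{\mathbb E}[\Omega f]$ depends only on the restriction of $f$ to $\mathbb T$. It is nonnegative when $f$ is the square of a polynomial of degree at most $D+2$.

On $\mathbb T$, the functions $e^{i\varphi}$, $e^{i\psi}$ and $e^{i(\varphi\pm\psi)}$ are linear in $R$. So $e^{i(a\varphi+b\psi)}$ has degree at most $\max(|a|,|b|)$.

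Put $\theta=\varphi+\psi$. Since $H+1$ vanishes at $\theta=0$, it is a combination of terms $(e^{i\theta}-1)e^{i(a\varphi+b\psi)}$ with $|a|,|b|\le2D+1$, and the coefficients depend only on $r$. Split each exponential into two of degree at most $D+1$ and apply Cauchy–Schwarz:
$$
|\tilde{\mathbb E}[\Omega(H+1)]|\le C\,\tilde{\mathbb E}[\Omega|e^{i\theta}-1|^2]^{1/2}\le C\sqrt T.
$$
The last step uses the identity $\|R-I\|^2=4(1-\cos\rho)+(1+\cos\rho)|e^{i\theta}-1|^2$ on $\mathbb T$.

Finally, $\tilde{\mathbb E}[\Omega]\ge1-\Delta$ and $\Delta\le C\sqrt\Delta$. Substituting into (C5) proves (C3).

### C.4 Completing the proof

Let $\tilde{\mathbb E}$ be optimal. Split the outliers into $\beta n/(m+2)$ groups, each with one outlier of every type. By Appendix C.2, the values of $\Delta$ sum to at most $2n/\lambda$. So at least half of the groups have $\Delta\le4(m+2)/(\beta\lambda)$.

Choose $\lambda=C_1/\beta$, where $C_1\ge1$ depends only on $r$ and makes $C\sqrt\Delta\le1/2$ in (C3). Each of these groups then has $\sqrt T+\lambda T\ge1/(2C)$. Since $\lambda\ge1$, this implies $\lambda T\ge c$ for some $c>0$ depending only on $r$. Therefore
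$$
\sqrt3\,\|\hat R-I\|\ge3-\operatorname{tr}\hat R=\frac{\sum_i\tilde{\mathbb E}[\omega_i\|R-I\|^2]}{2\sum_i\tilde{\mathbb E}[\omega_i]}\ge\frac1{2n}\cdot\frac{\beta n}{2(m+2)}\cdot\frac{c\beta}{C_1}.
$$
This is the claimed bound. ∎
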